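# SUFFIX MAXIMA DETERMINE THE UNAVOIDABLE COST OF EARLY EXIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A token that exits a transformer early leaves its deeper keys and values uncomputed. Supplying them to later tokens has a cost given by the suffix maxima of the exit depths. Recent work adopts this ledger as a model. The ledger describes one repair procedure, however, and another network might avoid it by copying states, widening its shallow layers or reasoning longer at the end. We prove that it is unavoidable in the worst case. For every bound on shallow attention bandwidth, we construct an explicit task on which the least communication with the prompt's deep caches equals the ledger exactly, for every sequence of exit depths. The bound is unconditional and allows randomization, unlimited local computation and advance knowledge of the sequence. A second theorem covers partial success: with high probability, the answers that any execution gets right form a depth sequence that the ledger nearly affords. Thus, for every monotone utility, early exit with lazy repair attains the optimal tradeoff between accuracy and work on this task, up to a small budget slack. One softmax transformer with logarithmic precision realizes all the upper bounds.

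## 1 INTRODUCTION

Early exit saves the upper layers of easy tokens. A later token that uses those layers finds that its predecessors have nothing stored there. We ask how much of the skipped work must then be done, by any method. Figure 1 shows the quantity in question.

| Layer | Token 1 | Token 2 | Token 3 | Token 4 |
|---|:-:|:-:|:-:|:-:|
| 4 | | | | ■ |
| 3 | □ | □ | □ | ■ |
| 2 | □ | ■ | □ | ■ |
| 1 | free | free | free | free |

Figure 1: Requested and deferred work for exit depths $(1,2,1,4)$. Four cells above the first layer are requested (■). The last token makes five more necessary (□). On our task, nine symbols of deep communication suffice, and every execution using eight almost always fails.

Anonymous (2027) turns this picture into a resource ledger and determines how much must be remembered about it before an objective is revealed. There the ledger is an assumption. It is the cost of recomputing a given network along its own dependency graph, which leaves open whether the same answers can be obtained more cheaply in another way. Many early-exit systems attempt to do so.

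We derive the ledger as a communication complexity. The prompt may be processed to any depth at no charge. The tokens after it may compute freely among themselves, and may read far more from the prompt's shallow caches than the lazy procedure ever reads. Only their access to deeper information is charged. The minimum charge is exactly the ledger (Theorem 1), including its rebate for positions that only supply keys and values.

A system might instead accept some errors and spread its budget across many answers. Theorem 2 shows that this gains almost nothing. On our task, optimizing over all executions reduces, up to a stated slack, to choosing a depth word that fits the ledger.

## 2 RELATED WORK

Earlier work either chooses a treatment of missing states or bounds networks of uniform depth (Table 1).

Table 1: Treatment of skipped work in related settings.

| Setting | Skipped work | Outcome |
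|---|---|---|
| Elbayad et al. (2020); Schuster et al. (2022) | Replaced by copied states | An inference method |
| Del Corro et al. (2023) | Avoided by monotone exits | A restricted schedule |
| Bae et al. (2023) | Recomputed when needed | An inference method |
| Anonymous (2027) | Priced by an assumed ledger | Memory needed for planning |
| Chen et al. (2025) | All tokens have one depth | A width lower bound |
| This work | Handled by any method | Matching work bounds for every depth word |

Current serving systems still copy states or project them through skipped layers (Schwethelm et al., 2026; Da et al., 2026). Our results concern worst cases and do not dispute their empirical performance.

Sanford et al. (2023) and Peng et al. (2024) analyze attention through communication complexity. The closest result is due to Chen et al. (2025). They show that an $L$-layer decoder with $H$ heads, dimension $d$ and precision $p$ cannot solve a composition task on $n$ tokens when $Hdp\le n^{2^{-4L}}$. We borrow their use of shrinking input blocks and their observation that earlier positions retain nothing about later queries. Their task is solved by $L$ chain-of-thought steps, so it does not yield a cost that grows with the number of exited tokens.

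The analytic tools are classical. They are the inner-product bound (Chor and Goldreich, 1988), repeated Cauchy–Schwarz (Babai et al., 1992), and layered read-once formulas as witnesses of depth (Sipser, 1983). Passing from correlation bounds to statements about many answers follows Viola and Wigderson (2008) and Unger (2009). Our contribution is to show that shallow reads cannot reduce the price of deep ones, and to recover the whole ledger from this. Every estimate used is proved below.

## 3 MODEL AND INFORMATION CONTRACT

An input consists of a prompt followed by $N$ given continuation positions. A depth word $z\in\{1,\dots,K\}^N$ requests an exit depth at each continuation position. Put

$$r_i=\max_{j\ge i}z_j,\qquad e_i(z)=r_i-\mathbf 1\{z_i<r_i\}.$$

Lazy repair runs position $i$ through layer $e_i(z)$, because layer $h$ reads only states of layer $h-1$. Give each cell $(i,h)$ an integer price $\omega_{ih}\ge0$, and assume that the total $R=\sum_{i,h}\omega_{ih}$ is at least $N$. For $1\le k<K$, the ledger above layer $k$ is

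$$C_k(z)=\sum_{i=1}^N\ \sum_{k<h\le e_i(z)}\omega_{ih}. \tag{1}$$

With unit prices this counts token-layers. Appendix D.3 shows that (1) also expresses the ledger of Anonymous (2027), up to its constant term, for every tape with positive integer depth prices and integer rebates.

A *symbol* is an element of the prime field $\mathbb F_q$. Logarithms have base two.

Table 2: Principal notation.

| Symbol | Meaning |
|---|---|
| $N,\ K,\ k$ | Continuation length; largest depth; number of free layers |
| $R,\ C_k(z)$ | Total cell price; ledger above layer $k$ |
| $\Lambda,\ w$ | Shallow bandwidth; deep budget, both in symbols |
| $m,\ t$ | Branching of the task; slack parameter |

**Attention as a scan.** A *scan* of length $s$ moves a register in $\mathbb F_q^s$ from left to right over an initial segment of positions. The register starts at zero. At each position it is replaced by a function of its value, the position and the state stored there. The issuer chooses this function freely and receives the final value. A scan changes no stored state.

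**Shallow caches.** The level-zero state of a prompt position is its input. For $1\le h<k$, the position issues adaptive scans over the level-$(h-1)$ states up to and including itself. Its level-$h$ state consists of its previous state and the results. The scans of one position have total length at most an integer $\Lambda\ge1$. All functions involved are arbitrary.

**Execution contract.** A controller knows every continuation input. It may interleave two operations before giving its answers.

1. It may scan the level-$(k-1)$ prompt states adaptively, with total length at most $\Lambda R$. These reads are free.
2. It may exchange at most $w$ symbols with a server that knows the whole prompt. The server sees no other part of the execution. The symbols exchanged so far determine who speaks next and when the exchange ends.

Computation and memory are unlimited. The caches, controller and server may all be designed for the requested word or utility. They may share randomness independent of the input. Length limits hold on every branch.

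The first operation represents the first $k$ layers of the continuation. The second represents every other use of the prompt, including deeper layers, recomputation and added reasoning tokens.

## 4 A MATCHING DEFERRED-WORK LAW

**One task for every depth word.** Cell $(i,h)$ owns $\omega_{ih}$ disjoint complete $m$-ary trees of height $h$. Each root $\rho$ has an input $x_\rho$, stored at continuation position $i$. Every other node $u$ has an input $y_u$ and its own prompt position. All inputs are independent and uniform in $\mathbb F_q$.

Let $I_d$ contain the nodes at distance $d$ from their roots. The prompt lists the blocks in the order $I_K,\dots,I_1$. The whole input has at most $3Rm^K$ positions.

Set $g_u=1$ at a leaf. At any other node, including a root, let $g$ be the sum of the values of its children. The values are

$$f_u=y_ug_u,\qquad f_\rho=x_\rho g_\rho .$$

The answer at position $j$ and depth $h$ is the pair $A_j(h)=(P_{jh},S_{jh})$, where

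$$P_{jh}=\sum_{\rho\text{ in cell }(j,h)}f_\rho,\qquad S_{jh}=\sum_{i\le j}\ \sum_{h'<h}P_{ih'} . \tag{2}$$

Thus a token reports its own value at its exit layer, together with one sum over the lower layers of the continuation so far.

Throughout, the parameters satisfy

$$q>\max\{R,30K^2\},\qquad 0\le t<R,\qquad (t+1)\,m\ge160K\Lambda R, \tag{3}$$

with $t$ an integer. The task depends on neither $z$ nor $k$.

**Theorem 1 (Deferred-work law).** *For every depth word $z$ and every $1\le k<K$, an execution with budget $C_k(z)$ outputs all the answers $A_j(z_j)$ on every input. An execution with budget $w$ outputs them all with probability at most*

$$\frac1q+2\,q^{-(C_k(z)-w-2t)/2}. \tag{4}$$

*In particular, when $t=0$, the least budget that gives success probability at least $1/2$ is exactly $C_k(z)$.*

For unit prices and fixed $K$ and $\Lambda$, the exact case uses $O(N^{K+1})$ positions. Taking $t=\lfloor\eta N\rfloor$ for fixed $0<\eta<1$ reduces the length to $O(N)$ and determines the cost within $2\eta N$. A word whose ledger is a sufficiently large multiple of $\eta N$ then forces deep work linear in the entire input length.

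**Why the bounds match.** Lazy repair fetches one symbol $g_\rho$ for each required root above layer $k$. For the converse, add all the requested answers. The result is a weighted inner product of the inputs $x_\rho$ with the sums $g_\rho$, and its support is exactly the region priced by the ledger.

An ordinary inner-product bound is not enough, because the free reads have room to carry every $g_\rho$. We must show that they cannot carry anything useful. Cauchy–Schwarz over the last block removes all computation by earlier positions, since that computation does not depend on the block. What remains is two copies of the block's own reads. These reach caches one level lower, while the sum to be predicted has about $m$ times as many terms. After $k$ steps no reads remain (Appendix A). A weighted count of transcripts then gives the exact constant (Appendix B).

## 5 THE PREDICTION FRONTIER UNDER A BUDGET

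Now let the controller guess $A_j(h)$ for every position and every depth. Its *attained word* $\hat z$ records at each position the largest depth guessed correctly, or one if there is none. This word is random, and the controller need not know it. For a utility $U:\{1,\dots,K\}^N\to[0,1]$, define the ledger optimum

$$V^*(U;w)=\max\{U(z):C_k(z)\le w\}.$$

This is the planning problem of Anonymous (2027), taken from the start of the continuation.

**Theorem 2 (Accuracy–work law).** *Put $\Delta=2t+2+4(N+1)/\log q$ and $\delta=4(N+1)^K/q$. Every execution with budget $w$ satisfies*

$$\Pr\big[C_k(\hat z)>w+\Delta\big]\le\delta .$$

*Consequently, for every coordinatewise nondecreasing $U$,*

$$V^*(U;w)\ \le\ \sup_{\text{executions with budget }w}\mathbb E\,U(\hat z)\ \le\ V^*(U;w+\Delta)+\delta . \tag{5}$$

For unit prices and fixed $K$, a prime of order $N^{K+1}$ gives symbols of $O(\log N)$ bits, $\delta=O(1/N)$ and $\Delta=2t+o(N)$. No bound on reward interactions is required.

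The proof fixes the suffix maxima of $\hat z$. The relevant answers then yield one shared sum and $N$ private sums with disjoint supports. A single polynomial test detects whether the correct sums together exceed the budget (Appendix C).

**From symbols to layers.** Say that a causal transformer has *width $B$* if the following fit in $B$ symbols for each token-layer: its position and layer index, the queries of all heads, and their attention accumulators. Accumulators are updated from left to right in finite precision. The number of layers, the residual dimension and the position-wise maps are otherwise unrestricted. Tokens may skip layers by causal routing, and missing continuation states may be filled in by any rule.

**Corollary 5.1 (Token-layer work).** *Use unit prices, $0<\eta<1$ and $m=\lceil160K^3B/\eta\rceil$. Suppose a width-$B$ transformer answers $z$ with probability at least $1/2$. On some run it evaluates at least*

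$$\big(C_k(z)-2\eta N\big)/B$$

*token-layers outside the prompt and the first $k$ layers of the continuation. Layers of added reasoning tokens are included in this count.*

For $z=(k,\dots,k,K)$ the ledger is $N(K-k-1)+1$. If $K\ge k+2$ and $\eta\le1/4$, one deep request therefore costs $\Omega(N(K-k-1)/B)$ evaluations. A method that never revisits exited tokens must perform them in advance, at the last token or on added tokens.

A single root also recovers a depth hierarchy. Take $N=R=1$, a tree of height $K=L+1$, $k=L$ and $t=w=0$. An $L$-layer transformer then needs width $\Omega(n^{1/(L+1)}/L^2)$ on $n$ positions, compared with the exponent $2^{-4L}$ of Chen et al. (2025).

**Controls identify when the cost arises.** The branching must grow with the shallow bandwidth. If $\Lambda\ge2m$, the controller can read $y_u$ and $g_u$ for every child $u$ of a root of height $k+1$, and that layer becomes free. The prompt must also be long. If it has at most $\Lambda R$ symbols, the free reads can copy it, and no task has positive cost.

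## 6 ACHIEVABILITY

We allow arbitrary positional encodings and position-wise maps, as is usual in this literature. The maps needed here perform only rounding and integer arithmetic.

**Theorem 3 (Lazy repair).** *For unit prices and input length $n$, one $K$-layer causal softmax transformer holds $A_j(h)$ at position $j$ after layer $h$, for all $j$ and $h$. It has two heads of constant dimension per layer, residual dimension $O(K)$ and precision $O(\log(nq))$. After the prompt is processed, it can serve requests $z_1,z_2,\dots$ as they arrive while evaluating exactly $C_k(z)$ continuation token-layers above layer $k$, for every $k$. General prices require at most $1+\max_{i,h}\omega_{ih}$ heads and room for each position's inputs.*

One head sums the children of a node, and the other sums over the continuation. When $z_j$ arrives, earlier positions are extended to layer $z_j-1$ and position $j$ is run to layer $z_j$. Appendix D.1 gives the details.

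With unit prices and $\log n=O(\log q)$, this transformer has constant width. Corollary 5.1 then matches its token-layer count up to a constant factor and the additive slack.

## 7 DISCUSSION

**Designing the execution interface.** The lower bound allows advance knowledge of $z$, while lazy repair uses none. Foresight can therefore move the work in time but cannot reduce it on this task. In particular, a system that has spent no more than the ledger on a prefix still owes the ledger's increment, less $2t$, when deeper requests arrive. The liabilities in the deferred-cost model are thus properties of the requested answers.

**Scope and open directions.** The task is constructed, and the results say nothing about how often natural text behaves like it. Exactness concerns communicated symbols, not elapsed time. The reduction from transformers assumes finite-precision attention. The prompt exceeds the continuation by a factor exponential in $K$, and we do not know whether a polynomial factor is possible. We also do not claim that the slack in Theorem 2 is optimal.

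## 8 CONCLUSION

On one explicit task, the suffix-maximum ledger is the exact cost of answering any depth word. Up to a small slack, it also determines which answers can be correct under a smaller budget. In the worst case, copying states, widening shallow layers and adding reasoning tokens do not remove the work that early exit defers.

## GUIDE TO THE APPENDICES

Appendix A treats free reads. Appendix B adds the charged exchange and proves Theorem 1. Appendix C proves Theorem 2. Appendix D proves Theorem 3 and Corollary 5.1, and recovers general price tapes.

Write $\chi(a)=\exp(2\pi\mathrm i a/q)$. A node is *deep* if its tree has height greater than $k$. All lower bounds concern averages over inputs, so we may fix the shared randomness.

## A SHALLOW READS DO NOT PREDICT DEEP SUMS

Let $y_d$ denote the inputs of block $I_d$, and define $y_{\ge d}$ and $y_{>d}$ accordingly. By causality, the states in $I_K,\dots,I_d$ depend only on $y_{\ge d}$. Put

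$$\theta=1-\frac1{2K},\qquad b_d=2\Lambda Rm^{d-1},\qquad \sigma_d=(t+1)m^d\theta^{d-1}.$$

For $d\le K$ we have $\theta^{d-1}\ge1/2$. Also $m\ge160K$ and $|I_d|\le Rm^d$. Together with (3), these give

$$\sigma_d\ge40Kb_d,\qquad \sigma_{d+1}\ge4\sigma_d,\qquad b_{d+1}\ge2\Lambda|I_d|. \tag{6}$$

For $1\le d\le k$, a *$d$-observer* is a complex function $\psi(y_{\ge d})$ with $|\psi|\le1$ that is determined by adaptive scans of the level-$(k-d)$ states of $I_K,\dots,I_d$, of total length at most $b_d$. A *$(k+1)$-observer* is a constant of modulus at most one.

**Lemma A.1.** *Let $1\le d\le k+1$. Let $c\in\mathbb F_q^{I_d}$ be supported on deep nodes and have at least $\sigma_d$ nonzero entries. Every $d$-observer $\psi$ satisfies*

$$\Big|\mathbb E\Big[\chi\Big(\sum_{u\in I_d}c_uf_u\Big)\psi\Big]\Big|\le q^{-\sigma_d/(16K)}.$$

*Proof.* We use downward induction on $d$.

**Base case.** Put $p_u=\Pr[g_u=0]$. Averaging over $y_u$ gives $\mathbb E\chi(af_u)=p_u$ for every $a\ne0$. Leaves have $p_u=0$. At an internal node, Fourier inversion and independence of the subtrees give, inductively,

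$$p_u=\frac1q+\frac{q-1}q\prod_{v\text{ child of }u}p_v\le\frac1q+\Big(\frac2q\Big)^m\le\frac2q .$$

For $d=k+1$ the observer is constant and the values $f_u$ are independent. The expectation therefore has modulus at most $(2/q)^{\sigma_d}\le q^{-\sigma_d/2}$.

**Splitting the scans.** Let $d\le k$ and write $F=\sum_uc_uf_u$. For each scan of $\psi$, record the register on entry to $I_d$ and its final value. Earlier final values determine the next scan and the decision to stop. The possible records $\pi$ thus form a prefix-free set of strings of length at most $2b_d$, so there are at most $q^{2b_d}$ of them.

A record fixes every scan and the value of $\psi$. It is the true record exactly when two conditions hold:

- The earlier blocks produce each recorded entry value. This depends only on $y_{>d}$.
- Block $I_d$ maps each recorded entry value to the recorded final value. The indicator $\gamma_\pi$ of this condition is a function of the level-$(k-d)$ states of $I_d$.

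Sum over records, bound the first indicator by one, and apply Cauchy–Schwarz:

$$|\mathbb E[\chi(F)\psi]|^2\le q^{4b_d}\max_\pi\ \mathbb E_{y_{>d}}\big|\mathbb E_{y_d}[\chi(F)\gamma_\pi]\big|^2. \tag{7}$$

Deep nodes of $I_d$ are internal, and their sums $g_u$ depend only on $y_{>d}$. With an independent copy $y'_d$ of $y_d$, the last expectation equals

$$\mathbb E_{y_d,y'_d}\ \mathbb E_{y_{>d}}\Big[\chi\Big(\sum_{v\in I_{d+1}}c'_vf_v\Big)\,\gamma_\pi(y_d,y_{>d})\,\gamma_\pi(y'_d,y_{>d})\Big]. \tag{8}$$

Here $c'_v=c_u(y_u-y'_u)$, where $u$ is the parent of $v$. In particular, $c'$ is supported on deep nodes.

**The remaining factor is an observer.** Fix $y_d$. If $d=k$, then $\gamma_\pi$ reads only level-zero states of $I_d$ and is constant.

If $d<k$, compute the states of $I_d$ level by level. For each scan issued by a position of $I_d$, obtain its register on entry to $I_d$ by scanning the earlier blocks. Then finish it using the states of $I_d$ already computed. These scans have total length at most $\Lambda|I_d|$. They read levels at most $k-d-1$, all of which are contained in the level-$(k-d-1)$ states.

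Do the same for $y'_d$. By (6), the product of the two indicators in (8) is a $(d+1)$-observer.

**The support grows.** Let $s\ge\sigma_d$ be the size of the support of $c$, and put $a=\lfloor s/(2K)\rfloor+1$. The probability that $y_d$ and $y'_d$ agree at $a$ or more points of this support is at most

$$\binom sa q^{-a}\le(2eK/q)^a\le q^{-a/2}\le q^{-\sigma_d/(4K)},$$

because $q>30K^2>(2eK)^2$. Otherwise $c'$ has at least $m\theta s\ge\sigma_{d+1}$ nonzero entries, and the induction hypothesis bounds the inner expectation in (8). Using (6) and (7),

$$|\mathbb E[\chi(F)\psi]|^2\le q^{4b_d}\Big(q^{-\sigma_d/(4K)}+q^{-\sigma_{d+1}/(16K)}\Big)\le q^{5b_d-\sigma_d/(4K)}\le q^{-\sigma_d/(8K)}.$$

Taking square roots completes the induction. □

At $d=1$ the required support is $(t+1)m$, and by (3) the bound is at most $q^{-10R}$.

## B THE EXACT PRICE OF DEEP COMMUNICATION

**Lemma B.1.** *Let $Z=\sum_\rho a_\rho f_\rho$ have fixed coefficients, nonzero at exactly $s$ deep roots. If an execution with budget $w$ outputs $\hat Z$, then*

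$$|\mathbb E\,\chi(Z-\hat Z)|\le2\,q^{-(s-w-2t)/2}.$$

*Proof.* We may assume $w+2t<s$, since the bound is otherwise trivial. Let $D$ be the set of deep roots with nonzero coefficient. Fix the inputs of all other roots, so that their contribution to $Z$ depends only on the prompt $y$. Write $x$ for the inputs on $D$.

**Transcripts.** There are at most $q^w$ complete transcripts $\tau$ of the exchange. Let $\alpha_\tau(y)$ indicate that the server sends its symbols in $\tau$ when given the controller's. Let $\gamma_\tau(x,y)$ indicate that the controller sends its symbols in $\tau$ when given the server's and the true results of its scans. The actual transcript is $\tau$ exactly when both indicators equal one.

Let $w_c(\tau)$ and $w_s(\tau)$ count the symbols sent by the controller and the server. Running either party against a partner that sends uniform symbols shows that, for all $x$ and $y$,

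$$\sum_\tau\alpha_\tau(y)\,q^{-w_c(\tau)}=1,\qquad \sum_\tau\gamma_\tau(x,y)\,q^{-w_s(\tau)}=1. \tag{9}$$

Let $\hat Z_\tau(x,y)$ be the controller's output when it follows $\tau$. Define

$$\Gamma_\tau=\gamma_\tau\,\chi(-\hat Z_\tau),\qquad M_\tau(y)=\mathbb E_x\Big[\chi\Big(\sum_{\rho\in D}a_\rho x_\rho g_\rho\Big)\Gamma_\tau(x,y)\Big].$$

For fixed $\tau$ and $x$, the function $\Gamma_\tau(x,\cdot)$ is determined by scans of the level-$(k-1)$ states of total length at most $\Lambda R$.

We have $|\mathbb E\chi(Z-\hat Z)|\le\mathbb E_y\sum_\tau\alpha_\tau|M_\tau|$. Cauchy–Schwarz, the first identity in (9) and $w_c+w_s\le w$ give

$$|\mathbb E\chi(Z-\hat Z)|^2\le\sum_\tau q^{w_c(\tau)}\,\mathbb E_y|M_\tau|^2\le q^w\sum_\tau q^{-w_s(\tau)}\,\mathbb E_y|M_\tau|^2. \tag{10}$$

Expand $|M_\tau|^2$ as an average over independent $x$ and $x'$, and divide the pairs into two classes.

**Pairs differing in at most $t$ coordinates.** Their probability is at most $\binom st q^{-(s-t)}\le q^{2t-s}$, since $s\le R<q$. For each such pair and each $y$, the second identity in (9) bounds the modulus of the weighted sum over $\tau$ by one.

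**Pairs differing in more than $t$ coordinates.** The character now has coefficient $a_\rho(x_\rho-x'_\rho)$ at each child of $\rho\in D$. At least $(t+1)m$ of these coefficients are nonzero. The product $\Gamma_\tau(x,\cdot)\overline{\Gamma_\tau(x',\cdot)}$ is a $1$-observer. Lemma A.1 bounds the expectation over $y$ by $q^{-10R}$ for each transcript.

Hence (10) is at most $q^w\big(q^{2t-s}+q^{w-10R}\big)$. Since $w<s\le R$, this is at most $2q^{w+2t-s}$. Take square roots and average over the fixed root inputs. □

*Proof of Theorem 1.* For the upper bound, a prompt node whose subtree has height $1\le h<k$ computes its value at level $h$. It uses one scan of length one, which sums its children. The controller obtains $g_\rho$ for each root of height at most $k$ by one free scan of length one. The server sends $g_\rho$ for each root in a cell $(i,h)$ with $k<h\le e_i(z)$. These $C_k(z)$ symbols complete the data needed in (2).

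For the lower bound, put $Z=\sum_j(P_{j,z_j}+S_{j,z_j})$. A root in cell $(i,h)$ has coefficient

$$|\{j\ge i:z_j>h\}|+\mathbf 1\{z_i=h\}.$$

This integer is at most $N<q$, and it is positive exactly when $h\le e_i(z)$. Thus $Z$ involves exactly $C_k(z)$ deep roots.

Let $\hat Z$ be the corresponding sum of the controller's outputs. If every answer is correct, then $\hat Z=Z$. Fourier inversion gives

$$\Pr[\hat Z=Z]=\frac1q\sum_{\lambda\in\mathbb F_q}\mathbb E\,\chi(\lambda Z-\lambda\hat Z).$$

Applying Lemma B.1 for each $\lambda\ne0$ proves (4). If $w+2t<C_k(z)$, the bound is at most $1/q+2/\sqrt q<1/5$, because $q>120$. □

## C THE ATTAINED WORD FITS THE LEDGER

*Proof of Theorem 2.* We may assume $\delta<1$. There are at most $(N+1)^{K-1}$ nonincreasing sequences $r\in\{1,\dots,K\}^N$. Fix one. We bound the probability that $\hat z$ has suffix maxima $r$ and that $C_k(\hat z)>w+\Delta$.

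**Disjoint sums.** Call $a$ an *anchor* if it ends a constant run of $r$ and $r_a>1$. Define

$$Z_0=\sum_{a\text{ anchor}}S_{a,r_a},\qquad Z_j=P_{j,r_j}\quad(1\le j\le N).$$

The sum $Z_0$ involves exactly the roots in cells $(i,h)$ with $h<r_i$, with coefficients between $1$ and $K<q$. The supports of $Z_0,\dots,Z_N$ are therefore disjoint. Let $s_j$ count the deep roots in the support of $Z_j$. Call $T\subseteq\{0,\dots,N\}$ *heavy* if $\sum_{j\in T}s_j>w+\Delta$.

The controller's guesses define predictions $\hat Z_j$. Let $G$ be the set of indices predicted correctly. Suppose $\hat z$ has suffix maxima $r$. Every anchor then attains its depth, so $0\in G$. Every $j$ with $\hat z_j=r_j>1$ also lies in $G$. By (1), $C_k(\hat z)\le\sum_{j\in G}s_j$. It suffices to bound the probability that $G$ is heavy.

**A polynomial test.** Put $\epsilon=1/(q-1)$ and

$$X_j=\mathbb E_{\lambda\ne0}\,\chi\big(\lambda(Z_j-\hat Z_j)\big)=\begin{cases}1,&j\in G,\\-\epsilon,&j\notin G.\end{cases}$$

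Define

$$W_T=\prod_{j\in T}X_j\prod_{j\notin T}(1-X_j),\qquad \Phi=\sum_{T\text{ heavy}}W_T .$$

The weights $W_T$ sum to one and vanish unless $T\supseteq G$. Hence $\Phi=1$ when $G$ is heavy. Their absolute values sum to at most $(1+2\epsilon)^{N+1}$, so their total negative mass is at most

$$\tfrac12\big((1+2\epsilon)^{N+1}-1\big)\le2\epsilon(N+1).$$

This uses $2\epsilon(N+1)\le1$, which follows from $\delta<1$. Therefore

$$\Pr[G\text{ is heavy}]\le\mathbb E\Phi+2\epsilon(N+1). \tag{11}$$

Expanding $\Phi$ gives at most $3^{N+1}$ terms $\pm\prod_{j\in T}X_j$, each with $T$ heavy. Each product is an average of characters $\chi\big(\sum_{j\in T}\lambda_j(Z_j-\hat Z_j)\big)$ with every $\lambda_j\ne0$. By disjointness, $\sum_{j\in T}\lambda_jZ_j$ involves more than $w+\Delta$ deep roots. Lemma B.1 bounds the expectation of each term by

$$2q^{-(\Delta-2t)/2}=\frac2q\,4^{-(N+1)}.$$

Thus $\mathbb E\Phi\le2/q$, and (11) is at most $(2N+4)/(q-1)\le4(N+1)/q$. Summing over $r$ proves the first claim.

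**Utilities.** The first claim and $0\le U\le1$ give the upper bound in (5). For the lower bound, run the execution of Theorem 1 on a word $z$ attaining $V^*(U;w)$ and guess the other answers arbitrarily. Then $\hat z\ge z$ coordinatewise, so $U(\hat z)\ge U(z)$. □

## D TRANSFORMERS AND PRICE TAPES

### D.1 The softmax construction

*Proof of Theorem 3.* Give the nodes distinct positive integer labels. The positional encoding of a prompt node supplies its label, its parent's label and the height of its subtree. A continuation position receives the labels of its roots and its index $j$, and uses parent label zero. Field elements are stored as integers in $[0,q-1]$, with zero for values not yet computed.

At layer $h$, a node of height $h$ with label $a$ gives score $-\beta(a-p)^2$ to a position with parent label $p$. This is the inner product of $(a^2,a,1)$ and $\beta(-1,2p,-p^2)$. Take $\beta=\lceil\ln(4nq)\rceil$. The $m$ children precede the node and each has unnormalized weight one. All other positions have total weight at most $1/(4q)$.

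The attention value of a prompt position is its stored $f$. Consequently $m$ times the head's output is within $1/4$ of the integer sum of the children's values. Precision $O(\log(nq))$ keeps the additional numerical error below $1/4$. Rounding, reducing modulo $q$ and multiplying by the node's input give its value. By induction, every node of height $h$ is evaluated at layer $h$. A continuation position uses one such head for each root in its cell, and so obtains $P_{jh}$.

Before layer $h$, continuation position $i$ stores $\sum_{h'<h}P_{ih'}$ modulo $q$. One further head reads this value, with score zero on continuation positions and $-\beta$ on prompt positions. At position $j$, multiplying its output by $j$, rounding and reducing gives $S_{jh}$ by the same estimate.

When $z_j$ arrives, evaluate the missing cells $(i,h)$ with $i\le j$ and $h<z_j$ in increasing order of $h$. Then evaluate $(j,z_j)$. Each evaluation finds the lower states it needs. Position $i$ is eventually run through exactly $e_i(z)$ layers. □

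### D.2 Every bounded-width transformer is an execution

*Proof of Corollary 5.1.* The attention accumulators of one token-layer form a scan of length at most $B$. With $\Lambda=KB$, the prompt's first $k-1$ layers therefore define legal shallow caches.

The controller simulates all positions after the prompt. For each of the first $k$ layers of a continuation position, it scans the prompt and finishes the accumulation over its own positions. This uses at most $kBN\le\Lambda R$ free symbols.

For any other token-layer, it sends the position, layer index and queries to the server. By causality the server can compute the prompt's states at every layer. It returns the accumulators at the end of the prompt, and the controller finishes them using whatever states the method prescribes. This costs at most $B$ symbols.

A method with at most $E$ such evaluations thus gives, after padding, an execution with budget $EB$. Since $R=KN$, the choice $t=\lfloor\eta N\rfloor$ satisfies the branching condition in (3). Theorem 1 forces $EB\ge C_k(z)-2t$. □

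### D.3 General price tapes

Anonymous (2027) uses the ledger

$$C(z)=\sum_i\big[\ell_ir_i+c_i-Q_i\mathbf 1\{z_i<r_i\}\big],\qquad \ell_i\ge Q_i\ge0.$$

Suppose $\ell_i\ge1$ and $Q_i$ are integers. Represent each depth by two layers, with $\omega_{i,2h-1}=\ell_i-Q_i$ and $\omega_{i,2h}=Q_i$, and request the word $2z$.

If $z_i=r_i$, position $i$ is needed through layer $2r_i$, and its price above layer two is $\ell_i(r_i-1)$. Otherwise it is needed through layer $2r_i-1\ge3$, and that price is $\ell_i(r_i-1)-Q_i$. Hence

$$C_2(2z)=C(z)-C(1,\dots,1).$$

By Theorem 1 with $t=0$, the excess of this ledger over the all-shallow word is the exact communication cost of an explicit task.
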